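# A short proof that the Hellinger integral of order two, when finite, characterizes the central subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Yin and Critchley characterize the central subspace of a regression as the smallest maximizer of the Hellinger integral of order two. Their assumptions are that the central subspace exists and that the integrals are defined and finite. This paper proves their theorem in full under the same assumptions. The proof substitutes one dependence ratio into the definition of another and expands a square. It needs no coordinates for the discarded predictors, no Jensen inequality and no projection theorem, and the response and predictors may be discrete, continuous or mixed. The resulting identity is known, and the contribution is a shorter derivation.

**Key Words:** Central Subspace; Dependence Ratio; Hellinger Integral; Sufficient Dimension Reduction.

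## 1 Introduction

In a regression of a response $Y$ on a $p\times1$ predictor $X$, a few linear combinations of $X$ may determine the whole conditional distribution of $Y|X$. Sufficient dimension reduction looks for the smallest subspace supplying such combinations, called the central subspace (Cook 1998). The main theorem of Wang, Yin and Critchley (manuscript, Theorem 4; hereafter WYC) turns this search into a maximization problem. Provided the Hellinger integrals of order two are finite, the subspaces that lose no information are exactly those with the largest integral. A journal version of their work appeared in 2015. All numbering and comments here refer to the manuscript.

Existing proofs fall into three groups: the conditional approach, the squared-loss approach and the divergence approach. The first is that of WYC, who introduce a *conditional dependence ratio* and a *conditional Hellinger integral*, and link them to the unconditional versions by a chain rule. The second is the closest to this paper. Suzuki and Sugiyama (2010, 2013) obtain the characterization for *squared-loss mutual information*, an affine function of the Hellinger integral, by writing the information lost as a weighted integral of a square. Tangkaratt, Xie and Sugiyama (2014, Theorem 1) give a companion formula. The third specializes the *data processing inequality* for $f$-divergences, with its equality case (Csiszár 1967; Liese and Vajda 2006). Butucea, Delmas, Dutfoy and Schoonaert (2026, Corollary 5) give a general statement, and Sayer and Williamson (2026) relate the $\chi^2$ gap to the projection theorem for conditional expectation.

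This paper works directly from the definitions. For two nested subspaces, the inner product of the dependence ratios is the Hellinger integral of the smaller one. That observation evaluates all three terms in the squared distance between the ratios, and the theorem follows. The assumptions are those of WYC: (a) the central subspace exists, and (b) the Hellinger integral of every subspace is defined and finite.

Section 2 gives the definitions, derives the one identity needed and states the theorem. Section 3 compares the argument with earlier ones and works through an example. Section 4 discusses what is and is not new. The Appendix deduces the theorem from the identity and relates the identity to earlier formulas.

## 2 The Hellinger integral of order two

### 2.1 Notation and definition

Let $Y$ and $X$ be random vectors with marginal laws $F_Y$ and $F_X$. The symbol $\mathbb E$ denotes expectation under their joint law, while $Q:=F_Y\otimes F_X$. For a subspace $\mathcal S$ of $\mathbb R^p$, write $x_{\mathcal S}$ for the orthogonal projection of $x$ onto $\mathcal S$.

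For $\mathcal S\subseteq\mathcal T$, the relation $Y\perp\!\!\!\perp X_{\mathcal T}\mid X_{\mathcal S}$ says that the conditional laws of $Y$ given $X_{\mathcal T}$ and given $X_{\mathcal S}$ agree almost surely. When it holds with $\mathcal T=\mathbb R^p$, $\mathcal S$ is a *dimension reduction subspace*. Let $\mathcal S_{Y|X}$ be the intersection of all these subspaces, and $d_{Y|X}$ its dimension. Assumption (a) means that $\mathcal S_{Y|X}$ is one of them.

The *dependence ratio* and the *Hellinger integral of order two* are
$$
R_{\mathcal S}(y,x):=\frac{p(y,x_{\mathcal S})}{p(y)\,p(x_{\mathcal S})}=\frac{p(y|x_{\mathcal S})}{p(y)},
\qquad
\mathcal H(\mathcal S):=\mathbb E\,R_{\mathcal S}(Y,X).
$$
Precisely, $R_{\mathcal S}$ is the density of the law of $(Y,X_{\mathcal S})$ with respect to the product of its marginals, evaluated at $(y,x_{\mathcal S})$. That is, it is a nonnegative Borel function of $(y,x_{\mathcal S})$ such that
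$$
\mathbb E\,g(Y,X)=\int g\,R_{\mathcal S}\,dQ
\quad\text{for every Borel } g\ge0 \text{ depending only on }(y,x_{\mathcal S}).
\tag{2.1}
$$
Equivalently, $R_{\mathcal S}(y,x)\,F_Y(dy)$ is the conditional law of $Y$ given $X_{\mathcal S}=x_{\mathcal S}$. Assumption (b) means that, for every $\mathcal S$, this density exists and $\mathcal H(\mathcal S)<\infty$. Lebesgue densities are not required, and $R_{\mathcal S}$ may vanish.

For a matrix $u$ with $p$ rows, WYC define $H(u)$ in the same way from $u^TX$. If $\mathcal S=\mathrm{Span}(u)$, then $u^TX$ and $X_{\mathcal S}$ are linear functions of each other. They therefore give the same conditional law of $Y$, and $H(u)=\mathcal H(\mathcal S)$.

### 2.2 Properties

Let $\mathcal S\subseteq\mathcal T$. Since $x_{\mathcal S}$ is a function of $x_{\mathcal T}$, we may take $g=R_{\mathcal S}$ in the definition (2.1) of $R_{\mathcal T}$. This gives
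$$
\int R_{\mathcal S}R_{\mathcal T}\,dQ=\mathcal H(\mathcal S).
\tag{2.2}
$$
Apply (2.2) to the pairs $(\mathcal T,\mathcal T)$, $(\mathcal S,\mathcal T)$ and $(\mathcal S,\mathcal S)$. All three integrals are finite by (b), so
$$
\int (R_{\mathcal T}-R_{\mathcal S})^2\,dQ
=\mathcal H(\mathcal T)-2\mathcal H(\mathcal S)+\mathcal H(\mathcal S)
=\mathcal H(\mathcal T)-\mathcal H(\mathcal S).
\tag{2.3}
$$
The left side is nonnegative. It vanishes exactly when, for $F_X$-almost every $x$, the conditional densities $R_{\mathcal T}(\cdot,x)$ and $R_{\mathcal S}(\cdot,x)$ agree $F_Y$-almost everywhere, that is, when they define the same conditional law of $Y$. This proves the following result.

**Proposition 1** *Under (b), if $\mathcal S\subseteq\mathcal T$ then $\mathcal H(\mathcal S)\le\mathcal H(\mathcal T)$. The two values coincide exactly when $Y\perp\!\!\!\perp X_{\mathcal T}\mid X_{\mathcal S}$.*

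### 2.3 Links with dimension reduction subspaces

Proposition 1 locates all the maximizers of $\mathcal H$, and so gives every part of WYC's Theorem 4. The short deduction is in Section 5.1.

**Theorem 2** (Wang, Yin and Critchley) *Assume (a) and (b), and let the columns of $\eta$ form a basis of $\mathcal S_{Y|X}$, with $\eta=0_p$ if $d_{Y|X}=0$.*

1. *Every subspace $\mathcal S$ satisfies $\mathcal H(\mathcal S)\le\mathcal H(\mathbb R^p)$. Moreover,*
$$
\mathcal H(\mathcal S)=\mathcal H(\mathbb R^p)
\iff \mathcal S\text{ is a dimension reduction subspace}
\iff \mathcal S\supseteq\mathcal S_{Y|X}.
$$

2. *On dimension reduction subspaces, $\mathcal H$ takes the common value $H(I_p)=H(\eta)$. Among subspaces attaining this value, $\mathcal S_{Y|X}$ is the only one of least dimension.*

3. *If $\dim(\mathcal S)=d_{Y|X}$ and $\mathcal S\ne\mathcal S_{Y|X}$, then $\mathcal H(\mathcal S)<\mathcal H(\mathcal S_{Y|X})$.*

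## 3 Evaluation

Nothing in this section is needed for the proof.

### 3.1 Comparison with existing proofs

Every proof must interpret equality as conditional independence and then compare dimensions. The proofs differ in how they reach the inequality and its equality case. Table 1 lists what each uses for that step.

Table 1: Ingredients beyond the definitions

| Approach | Auxiliary objects | Steps |
|---|---|---|
| Conditional | Complementary subspace, conditional ratio, conditional Hellinger integral | Prove a chain rule and a reciprocal moment identity, form a weighted square, and treat trivial subspaces separately |
| Squared-loss | Discarded coordinates and their conditional densities | Reduce the difference of two integrals to a square, and express it through those densities |
| Divergence | Conditional expectation under $Q$ | Identify $R_{\mathcal S}$ as a conditional expectation, then use conditional Jensen with its equality case, or the $L^2$ projection theorem |
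| Section 2.2 | None | Substitute in (2.1) and expand a square |

The saving comes from keeping $\mathcal H(\mathcal S)$ in its original form, as an uncentered expectation under the joint law. That expectation can be computed from any subspace containing $\mathcal S$. The cross term in (2.3) is then evaluated by the same rule as the two squares, and needs no separate argument.

### 3.2 Example: A dependence ratio with zeros

The proof never divides by a dependence ratio, and this matters for full generality. Let $X\sim N_2(0,I_2)$ and $Y=I[X_2>0]$, and let $e_1,e_2$ be the coordinate vectors.

Every ratio is at most $2$, so (b) holds. If $e_2\in\mathcal S$, then $X_{\mathcal S}$ determines $Y$. Otherwise $X_2$ is nondegenerate normal given $X_{\mathcal S}$, and $X_{\mathcal S}$ does not determine $Y$. Hence (a) holds, with $\mathcal S_{Y|X}=\mathrm{Span}(e_2)$.

For $\mathcal S=\mathrm{Span}(e_1)$ and $\mathcal T=\mathbb R^2$,
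$$
R_{\mathcal S}=1,\qquad R_{\mathcal T}(y,x)=2\,I\big[y=I[x_2>0]\big].
$$
Thus $\mathcal H(\mathcal T)-\mathcal H(\mathcal S)=2-1=1$. Also $(R_{\mathcal T}-R_{\mathcal S})^2\equiv1$, in agreement with (2.3).

The proof of WYC's Proposition 3 takes the reciprocal of the conditional ratio to have conditional mean one. Here that ratio, $R_{\mathcal T}/R_{\mathcal S}$, equals $2$ almost surely under the joint law. Its reciprocal has mean $1/2$, and their formula for the difference gives $1/2$ instead of $1$. That step therefore needs a support condition, although Theorem 2 does not.

## 4 Discussion

Under existence and finiteness alone, the characterization of the central subspace follows from the substitution (2.2). The same calculation covers the zero subspace, the whole space and ratios with zeros. It also replaces WYC's Propositions 2 and 3, which correspond to $\mathcal S=\{0_p\}$ and to $(\mathcal S,\mathcal T)=(\mathcal S_1,\mathcal S_1\oplus\mathcal S_2)$.

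The underlying geometry is not new. Equation (2.3) is the Pythagorean identity for $\chi^2$-divergence, and its use in dimension reduction is credited here to Suzuki and Sugiyama. Integrating a density ratio against a test function and completing a square also underlies the dual representation of that divergence (see, for example, Broniatowski and Leorato 2011).

The simplification lies in removing intermediate constructions without adding others. It is substantial relative to the conditional approach. It is modest relative to the squared-loss and projection arguments, and the present proof can fairly be read as a reduction of those to their common step.

## 5 Appendix: Additional materials

The first part completes the proof of the theorem. The second relates (2.3) to the three earlier approaches and is not used in the proof.

### 5.1 Additional justifications

**Theorem 2**

Proposition 1 with $\mathcal T=\mathbb R^p$ gives the inequality and the first equivalence in part 1. A dimension reduction subspace contains $\mathcal S_{Y|X}$ by definition. Conversely, if $\mathcal S\supseteq\mathcal S_{Y|X}$, then (a) and Proposition 1 give
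$$
\mathcal H(\mathbb R^p)=\mathcal H(\mathcal S_{Y|X})\le\mathcal H(\mathcal S)\le\mathcal H(\mathbb R^p),
$$
so equality holds throughout. This proves part 1.

The maximum value $H(I_p)=H(\eta)$ is thus attained exactly at the subspaces containing $\mathcal S_{Y|X}$. Each of these, other than $\mathcal S_{Y|X}$ itself, has dimension greater than $d_{Y|X}$. Parts 2 and 3 follow. $\square$

### 5.2 Connections with three existing approaches

Write $R:=R_{\mathbb R^p}$. Applying (2.1) to the indicator of $\{R_{\mathcal S}=0\}$, for both $\mathcal S$ and $\mathbb R^p$, shows that $R=0$ $Q$-almost everywhere on that set. Put $\rho:=R/R_{\mathcal S}$ off the set and $\rho:=1$ on it. When the relevant densities exist and are positive,
$$
\rho=\frac{p(y,x_{\mathcal S^\perp}|x_{\mathcal S})}{p(y|x_{\mathcal S})\,p(x_{\mathcal S^\perp}|x_{\mathcal S})},
$$
which is the conditional dependence ratio.

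**The conditional approach (WYC).** Their expression for $\mathcal H(\mathbb R^p)-\mathcal H(\mathcal S)$ is
$$
\mathbb E\left\{R_{\mathcal S}\frac{(\rho-1)^2}{\rho}\right\}
=\int_{\{R>0\}}(R-R_{\mathcal S})^2\,dQ.
$$
It falls short of (2.3) by $\int_{\{R=0\}}R_{\mathcal S}^2\,dQ$, which is the missing $1/2$ in Section 3.2.

**The squared-loss approach (Suzuki and Sugiyama 2010, 2013).** Squared-loss mutual information is
$$
\tfrac12\int(R_{\mathcal S}-1)^2\,dQ=\tfrac12\{\mathcal H(\mathcal S)-1\}.
$$
By (2.3), the amount lost on projecting to $\mathcal S$ is $\frac12\int(\rho-1)^2R_{\mathcal S}^2\,dQ$. I attribute this form to them from memory and have not compared their proof line by line. The corresponding row of Table 1 rests on that recollection and on the companion formula of Tangkaratt, Xie and Sugiyama (2014).

**The divergence approach (Csiszár 1967; Butucea et al. 2026).** Using (2.1) for all admissible $g$ identifies $R_{\mathcal S}$ as the conditional expectation of $R$ given $(y,x_{\mathcal S})$ under $Q$. The projection theorem then yields (2.3) with $\mathcal T=\mathbb R^p$. Section 2.2 bypasses both steps by taking the ratio itself as the test function.

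## References

Broniatowski, M. and Leorato, S. (2011). An estimation method for the chi-square divergence with application to test of hypotheses. arXiv:1101.4353.

Butucea, C., Delmas, J.-F., Dutfoy, A. and Schoonaert, A. (2026). Csiszár indices and interpolating copulas. arXiv:2603.29884.

Cook, R. D. (1998). *Regression Graphics: Ideas for Studying Regressions through Graphics*. Wiley: New York.

Csiszár, I. (1967). Information-type measures of difference of probability distributions and indirect observations. *Studia Scientiarum Mathematicarum Hungarica*, 2, 299–318.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, 52, 4394–4412.

Sayer, R. and Williamson, R. C. (2026). The data processing inequality, its gap and the connection to conditional expectation. arXiv:2612.07726.

Suzuki, T. and Sugiyama, M. (2010). Sufficient dimension reduction via squared-loss mutual information estimation. *Proceedings of Machine Learning Research*, 9, 804–811.

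Suzuki, T. and Sugiyama, M. (2013). Sufficient dimension reduction via squared-loss mutual information estimation. *Neural Computation*, 25, 725–758.

Tangkaratt, V., Xie, N. and Sugiyama, M. (2014). Conditional density estimation with dimensionality reduction via squared-loss conditional entropy minimization. arXiv:1404.6876.

Wang, Q., Yin, X. and Critchley, F. (manuscript). A general sufficient dimension reduction approach via Hellinger integral of order two. The Open University.

Wang, Q., Yin, X. and Critchley, F. (2015). Dimension reduction based on the Hellinger integral. *Biometrika*, 102, 95–106.
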